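# Sharp Exponents for Two-Stage Preferential G-Optimal Design on Polynomial-Size Log-Concave Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage preferential design fixes an exactly G-optimal response sampler at each prompt and then optimizes the prompt weights. Its worst-case value in dimension $d$ has order $d^2$, but the known hard instances place every response by hand. We ask how much of this loss remains when each of polynomially many prompts draws $K=\lceil d^\alpha\rceil$ independent responses from its own log-concave feature distribution. For every fixed $\alpha>1$, we determine the worst case over such distributions, with high probability and up to logarithmic factors. It is $d$ for $\alpha\le 3/2$, $K/\sqrt d$ for $3/2\le\alpha\le2$, and $d^{3/2}$ for $\alpha\ge2$. One family of truncated cones attains all three values, although uniform sampling from the same pools has value $O(d)$. The matching upper bound follows from an estimate, sharp up to logarithms, for the shortest axis of the minimum-volume ellipsoid enclosing a log-concave sample.

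## 1 Introduction

Candidate responses for preference annotation are usually generated by sampling. A model produces a pool of answers for each prompt, and a design decides which answers to compare. In the protocol of Kim et al. (2026), each prompt first selects the distribution on its pool that minimizes the largest prediction variance. The prompt weights are optimized afterwards. The resulting value is at most $d^2$, against a benchmark of $d$.

Anonymous (2027) showed that the quadratic order is attained by pools of signed coordinate vectors. That result does not say whether sampled pools suffer a polynomial loss, or whether drawing more candidates helps. We answer both questions for log-concave feature distributions. This class contains all Gaussians and all uniform distributions on convex bodies. Means and covariances may differ arbitrarily across prompts.

For pools of size $K=\lceil d^\alpha\rceil$, the answer is governed by the exponent

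$$
\beta(\alpha)=\begin{cases}1,&1<\alpha\le 3/2,\\ \alpha-1/2,&3/2\le\alpha\le2,\\ 3/2,&\alpha\ge2.\end{cases}\tag{1}
$$

Our results concern fixed $\alpha>1$, polynomially many prompts and exact local optimization. They hold with high probability over the pools and, unless stated otherwise, up to logarithmic factors.

(1) **Lower bound for sampled pools.** A truncated-cone family has two-stage value at least $d^{\beta(\alpha)}$. Uniform response sampling on the same pools has value $O(d)$, with no logarithmic loss.

(2) **Matching upper bound.** Every log-concave family has two-stage value at most $d^{\beta(\alpha)}$. The quadratic bound therefore improves to $d^{3/2}$ in this model, and for $\alpha\ge 2$ it improves no further.

(3) **Geometry of the local optimum.** The locally G-optimal sampler can shrink a directional variance by the factor $d^{\beta(\alpha)-1}$, and never by more. This determines the worst-case shortest axis of the sample's minimum-volume enclosing ellipsoid.

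(4) **Statistical consequence.** On the cone family, two-stage sampling needs order $d^{\beta(\alpha)}/\varepsilon^2$ Bradley–Terry comparisons to estimate every centered score to small root-mean-square error $\varepsilon$.

Section 2 reviews earlier work. Section 3 defines the model and states the lower bound. Section 4 develops the upper bound, Section 5 treats comparison complexity, and Section 6 discusses scope. Full proofs are in the appendices.

## 2 Related Work

**Design for preference data.** Scheid et al. (2024) and Mukherjee et al. (2024) apply optimal design to reward learning. Losses from optimizing parts of a design separately also arise in contextual bandits with a fixed context distribution (Ruan et al., 2021) and in composable core-sets (Indyk et al., 2020). The hard instances there use specially constructed candidate sets.

**Enclosing ellipsoids and random points.** G-optimality is equivalent to determinant maximization (Kiefer & Wolfowitz, 1960), which is dual to the minimum-volume enclosing ellipsoid problem (Titterington, 1975). Recent work locates at $d^2/4$ the threshold for passing *some* ellipsoid through Gaussian points (de la Cerda et al., 2026; Misiakiewicz & Wen, 2026). We need the shape of the *minimum-volume* ellipsoid, for every log-concave law and on both sides of that scale.

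**Concentration and transport.** An isotropic log-concave vector has squared norm $d\pm O(\sqrt d)$ with constant probability (Klartag & Lehec, 2025). This shell width is the source of our exponent $3/2$. Our proofs use the Poincaré inequality of Klartag (2023) and the displacement convexity of McCann (1997). Eldan & Klartag (2014) earlier combined thin-shell estimates with transport. The leave-one-out method is standard in high-dimensional estimation (El Karoui et al., 2013).

**Two-stage preferential design.** The closest work is Anonymous (2027). Besides the quadratic lower bound, it proves linear scaling when all local covariances are comparable to one matrix. We borrow three of its devices: one strong coordinate per prompt, a determinant-maximizing prompt mixture, and a two-point test for Bradley–Terry labels.

**The remaining gap.** Without comparable covariances, we know of no earlier general guarantee below $d^2$ for log-concave pools, and of no polynomial separation from $d$. Deciding between these requires understanding which members of a random pool the local optimizer selects.

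## 3 Two-stage allocation on sampled pools

### 3.1 Setup and the two-stage objective

Fix constants $\alpha>1$ and $\gamma\ge1$, and write $K=\lceil d^\alpha\rceil$ and $\beta=\beta(\alpha)$. There are at most $d^\gamma$ prompts. Prompt $x$ has a law $P_x$ with a log-concave density on $\mathbb R^d$. Its features $\phi(x,1),\dots,\phi(x,K)$ are independent draws from $P_x$.

A response sampler $\pi_x$ on $[K]$ gives centered features $y_{x,a}=\phi(x,a)-\mathbb E_{b\sim\pi_x}\phi(x,b)$ and a covariance $\Sigma_x=\mathbb E_{a\sim\pi_x}y_{x,a}y_{x,a}^\top$. With the samplers fixed, the design value is

$$
Q(\pi)=\min_\mu\max_{x,a}\,y_{x,a}^\top V_\mu^{-1}y_{x,a},\qquad V_\mu=\sum_x\mu(x)\Sigma_x,
$$

where $\mu$ ranges over distributions on prompts. A sampler is *locally G-optimal* if it minimizes $\max_a y_{x,a}^\top\Sigma_x^{-1}y_{x,a}$. All such samplers at a prompt have the same mean and covariance (Appendix A). Write $Q_{\rm cg}$ for the value of the locally G-optimal samplers, and $Q_{\rm unif}$ for the value of the uniform samplers. A trace identity shows that both are at least $d$.

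We write $A\lesssim B$ if $A\le(\log d)^CB$ for all large $d$, with $C$ depending only on $\alpha$ and $\gamma$. A quantity is *negligible* if it is $O(d^{-b})$ for every fixed $b$, uniformly over the laws. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. Polynomially many such events hold simultaneously w.o.p. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 3.2 A truncated-cone family

Put $r=d-1\ge4$. Let $(T,Y)\in\mathbb R\times\mathbb R^r$ have density proportional to

$$
\exp(\sqrt r\,t)\;\mathbf 1\Big\{0\le t\le1,\ |y|\le\sqrt{r+2}\,\big(1-t/\sqrt r\big)\Big\}.\tag{2}
$$

This density is log-affine on a convex set, so it is log-concave. We have $Y=(1-T/\sqrt r)U$, where $U$ is independent of $T$ and uniform on the ball of radius $\sqrt{r+2}$. In particular, $\mathbb EUU^\top=I$.

The density of $T$ is proportional to $\exp(\sqrt r\,t)(1-t/\sqrt r)^r\in[e^{-1},1]$, so it lies in $[e^{-1},e]$. The pool is therefore spread along the whole cone. The local optimizer, however, prefers the slightly wider end.

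**Proposition 1.** *For $K$ independent draws from (2), w.o.p. every locally G-optimal sampler $w$ satisfies*

$$\sum_iw_iT_i^2\lesssim d^{1-\beta}.$$

*Proof sketch.* Compared with an ideal design on the widest section, uniform weights on the points with $T\le\delta$ lose about $\sqrt d\,\delta$ in the log-determinant of the $Y$-block through narrowing. They lose about $d^2/(K\delta)$ through sampling noise. The two losses balance at $\delta^2=d^{3/2}/K$. A leave-one-out argument shows that points much farther from the wide end contribute only about $d^{-1/2}$ to the second moment. See Appendix E.

### 3.3 Value of the two-stage design

Take $d$ prompts and isometries $\iota_x:\mathbb R^r\to e_x^\perp$, where $e_1,\dots,e_d$ is the standard basis. Let $P_x$ be the law of

$$
\tfrac12\big(Te_x+d^{-1}\iota_xY\big).\tag{3}
$$

These laws are log-concave, are supported in the unit ball, and do not depend on $\alpha$.

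**Theorem 2.** *For every fixed $\alpha>1$, the family (3) satisfies, w.o.p.,*

$$\boxed{Q_{\rm cg}\gtrsim d^{\beta(\alpha)}\qquad\text{and}\qquad Q_{\rm unif}\le Cd,}$$

*where $C$ is an absolute constant.*

*Proof sketch.* Local optimality is affine invariant, so Proposition 1 gives $\operatorname{tr}\Sigma_x\lesssim d^{1-\beta}$. Every prompt mixture then has a diagonal entry $\lesssim d^{-\beta}$. Each coordinate carries a response of constant size. See Appendix E.

## 4 Covariance geometry of sampled pools

### 4.1 The variance retained by a local optimum

No log-concave law loses more variance than the cone does, up to logarithmic factors.

**Theorem 3.** *Fix $\alpha>1$, and let $P$ have a log-concave density on $\mathbb R^d$. The covariance $\Sigma$ of the locally G-optimal sampler on $K$ independent draws from $P$ satisfies, w.o.p.,*

$$\boxed{\operatorname{Cov}(P)\preceq(\log d)^C\,d^{\beta(\alpha)-1}\,\Sigma,}$$

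*where $C$ depends only on $\alpha$.*

By affine invariance, we may take $P$ isotropic, with mean zero and identity covariance. Let $X,X_1,\dots,X_K$ be independent with law $P$. Put

$$D=d+1,\qquad z=(1,X),\qquad z_i=(1,X_i).$$

The locally G-optimal weights $w$ are those that maximize $\det\sum_iw_iz_iz_i^\top$. Let $S$ be the optimal moment matrix, and put $N=S^{-1}$. Since $\Sigma\succeq\|N\|^{-1}I$ (Appendix A), it suffices to bound $\|N\|$.

For a $D\times D$ matrix $B\succ0$, define $\Psi(B)=\operatorname{tr}B-D-\log\det B\ge0$. The first of our three lemmas is deterministic and holds in any dimension $D$.

**Lemma 4.** *Let $\Gamma\ge1$, and consider finitely many vectors in $\mathbb R^D$ with squared norms at most $D+\Gamma$. Suppose some distribution on them has moment matrix $I+E$, where*

$$\|E\|\le\tfrac14,\qquad\|E\|_F^2\le\Gamma,\qquad\operatorname{tr}E\ge-\Gamma.$$

*Then the inverse $N$ of the determinant-maximizing moment matrix satisfies*

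$$|\operatorname{tr}N-D|\le7\Gamma,\qquad\Psi(N)\le8\Gamma,\qquad\|N-I\|_F\le32\Gamma.\tag{4}$$

For a log-concave sample, the lemma applies with $\Gamma\lesssim\sqrt d+d^2/K$. This settles $\alpha\ge2$.

Smaller pools require information about individual weights. Let $S_i$ be the optimal moment matrix after deleting point $i$, and put $N_i=S_i^{-1}$. The *excess* $h_i=(z_i^\top N_iz_i-D)_+$ measures how far point $i$ lies outside the ellipsoid of the other points.

**Lemma 5.** *Let $1<\alpha<2$. There is a deterministic $H\lesssim\sqrt d+d^2/K$ such that, w.o.p., for every optimal $w$ and every $i$,*

$$h_i\le H,\qquad\frac{h_i}{8D^2}\le w_i\le\frac{16h_i}{D^2},\qquad(1-\eta)N\preceq N_i\preceq(1+\eta)N,$$

*where $\eta=8H/D$.*

Weights are thus comparable to excesses. The last lemma limits how closely the excess can concentrate around a hyperplane.

**Lemma 6.** *Let $P$ be isotropic and log-concave, and let $1\le H\le d$. Fix a matrix $0\preceq M\preceq HI$, and put $q=z^\top Mz-D$ and $h=\min\{q_+,H\}$. If $P(q\ge-H)\ge7/8$ and $\mathbb Eh\ge1$, then every $F\succeq0$ of trace one satisfies*

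$$\mathbb E\big[h\,z^\top Fz\big]\gtrsim(\mathbb Eh)^2/H.$$

*Proof sketch of Theorem 3.* For $\alpha\le3/2$, Lemma 5 gives $w_i\lesssim1/K$, so a thin slab cannot hold most of the weight. For $3/2<\alpha<2$, the weights sum to one, so the mean excess has order $d^2/K$. Lemma 6 then gives variance at least $(d^2/K)/\sqrt d$ in each fixed direction. The worst direction depends on the sample, and we control it through a high power of $N_i$. Appendices B–D contain the details.

### 4.2 Consequences of the covariance bound

**Corollary 7.** *For fixed $\alpha>1$ and every family of at most $d^\gamma$ laws with log-concave densities, w.o.p.*

$$\boxed{Q_{\rm cg}\lesssim d^{\beta(\alpha)}\qquad\text{and}\qquad Q_{\rm unif}\lesssim d.}$$

*By Theorem 2, the exponent $\beta(\alpha)$ cannot be lowered.*

*Proof sketch.* A determinant-maximizing mixture of the population covariances gives every sampled response leverage $\lesssim d$. Theorem 3 bounds the cost of replacing those covariances by the locally optimal ones. See Appendix D.

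**Corollary 8.** *For fixed $\alpha>1$, the minimum-volume ellipsoid enclosing $K$ independent draws from an isotropic log-concave law has, w.o.p., shortest semi-axis $\gtrsim d^{1-\beta(\alpha)/2}$. Some such law attains this bound up to logarithmic factors.*

The worst-case shortest semi-axis therefore falls from about $d^{1/2}$ to about $d^{1/4}$ as $K$ grows from $d^{3/2}$ to $d^2$. It stays there for every larger fixed $\alpha$.

## 5 Comparison complexity for Bradley–Terry score estimation

Condition on the pools. A comparison draws a prompt $x\sim\mu$ and two independent responses $a,b\sim\pi_x$. It reports that $a$ wins with probability $\sigma(\theta^\top[\phi(x,a)-\phi(x,b)])$, where $\sigma$ is the logistic function and $|\theta|\le R$. The targets are the scores $\theta^\top y_{x,a}$, centered by the locally G-optimal samplers.

**Corollary 9.** *Fix $\alpha>1$. For the family (3), the pools w.o.p. have the following two properties.*

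*(a) Use the locally G-optimal samplers and any fixed prompt marginal. If $0<\varepsilon\le R/16$ and $n\le d^{\beta}/(\varepsilon^2\log^Cd)$, then every estimator based on $n$ independent comparisons satisfies*

$$\sup_{|\theta|\le R}\max_{x,a}\mathbb E_\theta\big(y_{x,a}^\top(\hat\theta-\theta)\big)^2\ge\tfrac38\varepsilon^2.$$

*(b) Use uniform prompts and uniform responses. As $n\to\infty$ with the pools fixed, the maximum-likelihood estimate of each target has asymptotic variance at most $C_Rd/n$.*

*Here $C$ depends only on $\alpha$, and $C_R$ only on $R$.*

*Proof sketch.* Part (a) tests two parameters that differ in the least-covered coordinate. Part (b) follows from the Fisher information. See Appendix F.

## 6 Conclusion

For polynomially many log-concave pools of size $\lceil d^\alpha\rceil$ with fixed $\alpha>1$, the worst-case two-stage value is $d^{\beta(\alpha)}$ up to logarithms. Sampling rules out the quadratic loss but permits a polynomial one. For the cone laws, enlarging the pools from $d^{3/2}$ to $d^2$ responses raises the value by a factor of about $\sqrt d$.

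The lower bound concerns the exact local optimum. By (6) and (8) below, the uniform sampler is w.o.p. within a factor $1+o(1)$ of local optimality. The bound therefore cannot hold for all approximate optimizers at a fixed tolerance. The signed-axis family has a similar sensitivity (Anonymous, 2027, Proposition 15). We have not optimized the logarithmic factors, and we do not treat pools of near-linear or superpolynomial size.

## A Standard tools

**Optimal design.** Suppose $v_1,\dots,v_K$ span $\mathbb R^D$, and let $S(w)=\sum_iw_iv_iv_i^\top$ for a distribution $w$. The theorem of Kiefer & Wolfowitz (1960) states that the following are equivalent:

- $w$ maximizes $\det S(w)$;
- $w$ minimizes $\max_iv_i^\top S(w)^{-1}v_i$;
- this maximum equals $D$.

The optimal matrix is unique because $\log\det$ is strictly concave.

For $v_i=(1,X_i)$, let $m$ and $\Sigma$ be the mean and covariance of the $X_i$ under $w$. Schur complementation gives

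$$\det S(w)=\det\Sigma,\qquad v_i^\top S(w)^{-1}v_i=1+(X_i-m)^\top\Sigma^{-1}(X_i-m).$$

So the locally G-optimal samplers are exactly the determinant maximizers, and they share $m$ and $\Sigma$. Moreover, $u^\top\Sigma u=\min_c(c,u)^\top S(w)(c,u)\ge\lambda_{\min}(S(w))|u|^2$.

**The function $\Psi$.** For $\nu>0$, we have $\nu-1-\log\nu\ge\frac14\min\{(\nu-1)^2,|\nu-1|\}$. For $\nu\le1$, the left side is also at least $\frac12(1-\nu)^2$. Summing the first bound over eigenvalues gives

$$\Psi(B)\ge\tfrac14\min\{\|B-I\|_F^2,\ \|B-I\|_F\}.\tag{5}$$

**Concentration.** Let $P$ be isotropic and log-concave. It satisfies $\operatorname{Var}f\le C\log d\cdot\mathbb E|\nabla f|^2$ (Klartag, 2023, Theorem 1.2). We use two standard consequences of this Poincaré inequality (Gromov & Milman, 1983; Milman, 2009).

The first is $\|f-\mathbb Ef\|_{L^k}\le Ck\sqrt{\log d}\,\|\nabla f\|_{L^k}$ for $k\ge2$. Fix a symmetric matrix $A$. The function $z^\top Az$ has mean $\operatorname{tr}A$ and gradient norm at most $2|Az|$. The function $|Az|$ is $\|A\|$-Lipschitz and has second moment $\|A\|_F^2$. Apply the moment inequality to both functions with $k=\log^2d$, and then use Markov's inequality. This gives

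$$|z^\top Az-\operatorname{tr}A|\lesssim\|A\|_F\quad\text{w.o.p.}\tag{6}$$

The second is that measurable sets $A,B$ of positive measure satisfy

$$\operatorname{dist}(A,B)\le C\sqrt{\log d}\,\log\frac{2}{P(A)P(B)}.\tag{7}$$

By (6), truncation to $|z|^2\le2D$ has a negligible effect on the second moment. The matrix Chernoff inequality (Tropp, 2012) then gives, for fixed $c>0$ and $d^{1+c}\le k\le K$,

$$\Big\|\frac1k\sum_{i\le k}z_iz_i^\top-I\Big\|\lesssim\sqrt{d/k}\quad\text{w.o.p.}\tag{8}$$

Restricting to a block gives (6) and (8) with $X$ in place of $z$.

**Small balls.** The degree-one case of Carbery & Wright (2001) states that, for unit $u\in\mathbb R^D$,

$$P(|u^\top z|\le t)\le Ct.\tag{9}$$

**Transport.** Suppose $(\xi,\zeta)$ is an optimal coupling for squared Euclidean cost, and both marginals have bounded density relative to the log-concave law $P$. Then $\mathrm{KL}(\mathrm{Law}((1-\varepsilon)\xi+\varepsilon\zeta)\,\|\,P)$ is convex in $\varepsilon\in[0,1]$ (McCann, 1997). An optimal coupling remains optimal between its new marginals after conditioning on an event of positive probability (Villani, 2009, Chapter 4).

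## B Determinant comparison and optimal weights

*Proof of Lemma 4.* Put $S=N^{-1}$. The norm bound gives $\log\det S\le\operatorname{tr}S-D\le\Gamma$. Hence $\operatorname{tr}N\ge D+\log\det N\ge D-\Gamma$.

Kiefer–Wolfowitz gives $\operatorname{tr}N(I+E)\le D$. Next use $\Psi(N^{1/2}(I+2E)N^{1/2})\ge0$, together with $\log(1+s)\ge s-s^2$ for $|s|\le1/2$:

$$\operatorname{tr}N(I+2E)\ge D+\log\det N+2\operatorname{tr}E-4\|E\|_F^2\ge D-7\Gamma.$$

Therefore $\operatorname{tr}N=2\operatorname{tr}N(I+E)-\operatorname{tr}N(I+2E)\le D+7\Gamma$. It follows that $\Psi(N)\le8\Gamma$, and (5) gives the Frobenius bound. ∎

Apply the lemma with uniform weights to the full sample and to each sample with one point deleted. By (6), every $|z_i|^2$ is within $\lesssim\sqrt d$ of $D$. By (8), $\|E\|=o(1)$ and $\|E\|_F^2\lesssim d^2/K$. So there is a deterministic $\Gamma\lesssim\sqrt d+d^2/K$ such that

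$$N,N_1,\dots,N_K\text{ all satisfy (4), w.o.p.}\tag{10}$$

Call a positive definite matrix *regular* if it satisfies (4) with this $\Gamma$. A regular matrix has Frobenius norm at most $\sqrt D+32\Gamma$. By (6), we can choose $H\lesssim\sqrt d+d^2/K$ so that every fixed regular $M$ satisfies

$$\|M\|\le H,\qquad|z^\top Mz-D|\le H\quad\text{w.o.p.}\tag{11}$$

Because $\alpha>1$, both $\Gamma$ and $H$ are at most $d^{1-c}$ for some $c>0$.

*Proof of Lemma 5.* Since $N_i$ is independent of $z_i$, (10) and (11) give $h_i\le H$ for all $i$, w.o.p. Put $R_i=N_i^{1/2}SN_i^{1/2}$. Adding a point cannot lower the optimal determinant, so $\log\det R_i\ge0$. Also, $z_j^\top N_iz_j\le D$ for $j\ne i$. Therefore

$$\Psi(R_i)+\log\det R_i=\operatorname{tr}R_i-D\le w_ih_i.\tag{12}$$

*Lower bound on the weight.* Suppose $h_i>0$. The matrix $(S_i+sz_iz_i^\top)/(1+s)$ is feasible for $s\ge0$, so

$$\log\det R_i\ge\log(1+s(D+h_i))-D\log(1+s)\ge sh_i-\tfrac12s^2(D+h_i)^2.$$

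Take $s=h_i/(D+h_i)^2$ and use $h_i\le D$. This gives $\log\det R_i\ge h_i^2/(8D^2)$. By (12), $w_i\ge h_i/(8D^2)$.

*Distance from the other points.* Condition on the other points, with $N_i$ regular. Let $B$ have the eigenvectors of $N_i$, with each eigenvalue $\nu$ replaced by $\min\{\nu,1\}^{1/2}$. Put $\mathcal L=\operatorname{span}\{Bz_jz_j^\top B:j\ne i\}$ and $Z=Bz_iz_i^\top B$. We claim that $Z$ has Frobenius distance at least $D/2$ from $\mathcal L$, w.o.p.

By Cauchy–Schwarz,

$$\operatorname{tr}B^2=D-\sum_\nu(1-\nu)_+\ge D-\sqrt{2D\Psi(N_i)}=(1-o(1))D.$$

Thus (6) gives $\|Z\|_F=z_i^\top B^2z_i\ge(1-o(1))D$.

Let $(A_l)$ be an orthonormal basis of $\mathcal L$, which has fewer than $K$ elements. Since $\|BA_lB\|_F\le1$, (6) gives $|\langle A_l,Z\rangle-\langle A_l,B^2\rangle|\lesssim1$ for all $l$. Also $\sum_l\langle A_l,B^2\rangle^2\le\|B^2\|_F^2\le D$. The projection of $Z$ onto $\mathcal L$ therefore has squared norm $\lesssim K$. This is $o(D^2)$ because $\alpha<2$, which proves the claim.

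*Upper bound on the weight.* The matrix $B(S-S_i)B$ lies in $w_iZ+\mathcal L$, and $\|BN_i^{-1/2}\|\le1$. Hence

$$\eta_i:=\|R_i-I\|_F\ge\|B(S-S_i)B\|_F\ge w_iD/2.$$

By (5) and (12), $\frac14\min\{\eta_i^2,\eta_i\}\le w_ih_i\le2\eta_ih_i/D$. Since $8h_i/D<1$, this forces $\eta_i\le8h_i/D\le\eta$. It follows that $w_i\le16h_i/D^2$.

Finally, $N^{-1/2}N_iN^{-1/2}$ has the same eigenvalues as $R_i$. This gives the matrix inequalities. ∎

## C Spreading of the excess

*Proof of Lemma 6.* By linearity, take $F=uu^\top$ for a unit vector $u$, and put $g=u^\top z$. Regard $q$, $h$ and $g$ as functions on $\mathbb R^d$.

Since $\mathbb Eh\ge1$, we have $\int_{1/2}^HP(q>s)\,ds\ge\frac12\mathbb Eh$. So there is $s\in[1/2,H]$ for which $A=\{q>s\}$ and $p=P(A)$ satisfy

$$sp\ge\frac{\mathbb Eh}{2\log(2H)}.\tag{13}$$

In particular, $\log(2/p)\le C\log d$. We prove two lower bounds on $\mathbb E[hg^2]$.

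*A bound from the measure of $A$.* By (9), we have $|g|\ge cp$ on at least half of $A$. Thus

$$\mathbb E[hg^2]\gtrsim sp^3.\tag{14}$$

*The cost of transporting $A$.* Let $P_A$ be $P$ conditioned on $A$. Let $(\xi,\zeta)$ be an optimal coupling of $P_A$ and $P$. We claim that $\mathbb E|\xi-\zeta|^2\le W$ for some $1\le W\lesssim1$.

Take bounded continuous functions $f,\tilde f$ with $f(\xi)-\tilde f(\zeta)\le|\xi-\zeta|^2$ for all pairs of points. For $\tau\in(0,1)$, let $f_\tau$ be the upper $\tau$-quantile of $f$ under $P_A$. Let $\tilde f_\tau$ be the lower $\tau$-quantile of $\tilde f$ under $P$. The sets $\{f\ge f_\tau\}$ and $\{\tilde f\le\tilde f_\tau\}$ have $P$-measure at least $p\tau$ and $\tau$. By (7),

$$f_\tau-\tilde f_\tau\le C\log d\cdot\log^2\frac{2}{p\tau^2}.$$

Integrating over $\tau$ gives $\int f\,dP_A-\int\tilde f\,dP\lesssim1$. Kantorovich duality proves the claim.

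*A bound from the height $s$.* By (9), fix $c_0>0$ with $P(|g|<c_0)\le1/8$. Define

$$\varepsilon=\frac{s}{20HW},\qquad A'=\{q\ge s/2,\ |g|\ge c_0\varepsilon/2\}.$$

We show that $P(A')\ge p/8$. This is immediate if $|g(\xi)|\ge c_0\varepsilon/2$ with probability at least $1/2$. Otherwise, with probability at least $\frac12-\frac38=\frac18$, all of the following hold:

$$|g(\xi)|<c_0\varepsilon/2,\qquad|g(\zeta)|\ge c_0,\qquad q(\zeta)\ge-H,\qquad|\xi-\zeta|^2\le8W.$$

Condition on this event, and put $\xi_\varepsilon=(1-\varepsilon)\xi+\varepsilon\zeta$. Since $g$ is affine, $|g(\xi_\varepsilon)|\ge c_0\varepsilon/2$. Since $q$ is quadratic and $\|M\|\le H$,

$$q(\xi_\varepsilon)\ge(1-\varepsilon)q(\xi)+\varepsilon q(\zeta)-\varepsilon H|\xi-\zeta|^2\ge s-10\varepsilon HW=s/2.$$

So the conditional law $\rho$ of $\xi_\varepsilon$ is supported on $A'$.

The conditioned coupling is optimal, and both its marginals have density at most $8/p$ relative to $P$. Jensen's inequality and displacement convexity give

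$$\log\frac1{P(A')}\le\mathrm{KL}(\rho\,\|\,P)\le\log\frac8p.$$

Thus $P(A')\ge p/8$ in both cases. Consequently,

$$\mathbb E[hg^2]\gtrsim sp\,\varepsilon^2\gtrsim s^3p/H^2.\tag{15}$$

The geometric mean of (14) and (15) is $(sp)^2/H$. Now apply (13). ∎

## D The covariance bound and its consequences

*Proof of Theorem 3.* Put $\lambda=\|N\|$. We show that $\lambda\lesssim d^{\beta-1}$ w.o.p.

**Case $\alpha\ge2$.** By (10), $\lambda\le1+32\Gamma\lesssim\sqrt d$.

**Case $1<\alpha\le3/2$.** Lemma 5 gives $w_i\le L/K$ for some $1\le L\lesssim1$. By (9), choose $t\gtrsim1$ so that every slab $\{|u^\top z|\le t\}$ with $|u|=1$ has $P$-measure at most $1/(4L)$.

Slabs have VC dimension $O(d)$. Their empirical and true measures therefore differ uniformly by $\lesssim\sqrt{d/K}$, w.o.p. (Vapnik & Chervonenkis, 1971). This difference is below $1/(4L)$ for large $d$. Every such slab then has $w$-mass at most $1/2$, so $S\succeq(t^2/2)I$.

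**Case $3/2<\alpha<2$.** Here $H\lesssim\sqrt d$, so $\eta\sqrt D\lesssim1$. Let $\mathcal G$ be the intersection of the events in (10) and Lemma 5. Put $k=\lceil\log D\rceil$ and

$$F_i=N_i^{2k}/\operatorname{tr}N_i^{2k}.$$

The matrix $F_i$ is independent of $z_i$.

*Step 1: a deterministic estimate on $\mathcal G$.* We show that

$$\sum_iw_i\,z_i^\top F_iz_i\lesssim1/\lambda.\tag{16}$$

Write $N_i-N=N^{1/2}\Delta_iN^{1/2}$ with $\|\Delta_i\|\le\eta$. Telescoping gives

$$(N_i^k-N^k)z_i=\sum_{j=0}^{k-1}N_i^{k-1-j}N^{1/2}\Delta_iN^j\,(N^{1/2}z_i).$$

We have $|N^{1/2}z_i|\le\sqrt D$ by Kiefer–Wolfowitz, and $(1+\eta)^k\le2$. So this vector has norm at most $2k\eta\sqrt D\,\lambda^{k-1/2}\lesssim\lambda^{k-1/2}$. Since $\sum_iw_i|N^kz_i|^2=\operatorname{tr}N^{2k-1}\ge\lambda^{2k-1}$, we obtain

$$\sum_iw_i|N_i^kz_i|^2\lesssim\operatorname{tr}N^{2k-1}\le D^{1/(2k)}\big(\operatorname{tr}N^{2k}\big)^{1-1/(2k)}\le\frac{2\operatorname{tr}N^{2k}}{\lambda}.$$

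The middle inequality is Hölder's. Monotonicity of eigenvalues gives $\operatorname{tr}N_i^{2k}\ge(1-\eta)^{2k}\operatorname{tr}N^{2k}\ge\frac12\operatorname{tr}N^{2k}$. This proves (16).

By Lemma 5, there is therefore a deterministic $L\lesssim1$ such that, on $\mathcal G$,

$$\sum_ih_i\ge\frac{D^2}{16},\qquad\sum_ih_i\,z_i^\top F_iz_i\le\frac{LD^2}{\lambda}.\tag{17}$$

*Step 2: averaging over the deleted point.* Put $\hat h_i=\min\{h_i,H\}$ and $b=D^2/(64K)\ge1$. Let $\mathbb E_i$ integrate over $X_i$ alone. Suppose $N_i$ is regular. If $\mathbb E_i\hat h_i>b$, then (11) lets us apply Lemma 6 with $M=N_i$. After enlarging $L$, we get

$$\mathbb E_i\hat h_i\le b+\frac{LH}{b}\,\mathbb E_i\big[\hat h_i\,z_i^\top F_iz_i\big].\tag{18}$$

This inequality is trivial if $\mathbb E_i\hat h_i\le b$.

Fix $t>0$, and let $J_i$ indicate that $N_i$ is regular and $\|N_i\|>t$. This indicator does not depend on $X_i$. On $\mathcal G$, we have $\hat h_i=h_i$ and

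$$\mathbf 1\{\lambda>t/(1-\eta)\}\le J_i\le\mathbf 1\{\lambda>t/(1+\eta)\}.$$

Multiply (18) by $J_i$, sum over $i$, and take expectations. All integrands have polynomially bounded second moments. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes a negligible amount $\omega$ that does not depend on $t$. Using (17),

$$\frac{D^2}{16}\Pr\Big(\lambda>\frac t{1-\eta}\Big)\le\Big(\frac{D^2}{64}+\frac{2L^2HD^2}{bt}\Big)\Pr\Big(\lambda>\frac t{1+\eta}\Big)+\omega.$$

*Step 3: iteration.* For $t\ge t_0:=128L^2H/b$, this gives

$$\Pr\Big(\lambda>\frac t{1-\eta}\Big)\le\frac12\Pr\Big(\lambda>\frac t{1+\eta}\Big)+\omega.$$

Iterate $\lceil\log^2d\rceil$ times, starting from the threshold $t_0$. Since $\eta\log^2d\to0$, the threshold stays below $2t_0$. So $\Pr(\lambda>2t_0)$ is negligible. Finally, $t_0\lesssim HK/d^2\lesssim d^{\alpha-3/2}$. ∎

*Proof of Corollary 7.* Let $m_x$ and $C_x$ be the mean and covariance of $P_x$. Choose $\mu$ to maximize $\log\det\bar C$, where $\bar C=\sum_x\mu(x)C_x$. This choice is deterministic. First-order optimality gives $\operatorname{tr}(\bar C^{-1}C_x)\le d$ for every $x$.

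Apply (6) to $A=C_x^{1/2}\bar C^{-1}C_x^{1/2}$, which satisfies $\|A\|_F\le\operatorname{tr}A\le d$. W.o.p.,

$$|\bar C^{-1/2}(\phi(x,a)-m_x)|^2\lesssim d\qquad\text{for all }x,a.$$

The mean of any sampler lies in the convex hull of its pool. So $y_{x,a}^\top\bar C^{-1}y_{x,a}\lesssim d$ for every choice of samplers.

For the locally G-optimal samplers, Theorem 3 gives $\bar C\preceq(\log d)^Cd^{\beta-1}V_\mu$. For the uniform samplers, (8) gives $\bar C\preceq2V_\mu$. Both claims follow. ∎

*Proof of Corollary 8.* Let $m$ and $\Sigma$ be the mean and covariance of the locally G-optimal sampler. The minimum-volume enclosing ellipsoid is $\{v:(v-m)^\top\Sigma^{-1}(v-m)\le d\}$ (Titterington, 1975). Its shortest semi-axis is $\sqrt{d\,\lambda_{\min}(\Sigma)}$, so Theorem 3 gives the bound.

For sharpness, put (2) in isotropic position. Since $\operatorname{Var}T\ge1/(12e)$, Proposition 1 gives $\lambda_{\min}(\Sigma)\lesssim d^{1-\beta}$. ∎

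## E The truncated-cone lower bound

*Proof of Proposition 1.* The claim is trivial for $\alpha\le3/2$, so assume $\alpha>3/2$. Put $\delta=d^{(1-\beta)/2}$. Then $\delta^2\ge d^{3/2}/K$ and $\delta^2\ge d^{-1/2}$.

We first study an auxiliary problem: maximize the determinant of $S_Y(w)=\sum_iw_iY_iY_i^\top$. Let $w^0$ solve it, and put $M=S_Y(w^0)^{-1}$. Let $M_i$ be the corresponding matrix after deleting point $i$.

*Step 1: a competitor near the wide end.* Fix $i$. W.o.p., at least $K\delta/4\ge d^{3/2}/4$ indices $j\ne i$ have $T_j\le\delta$. Let $I+E$ be the average of $Y_jY_j^\top$ over these indices, and let $\hat S$ be the average of $U_jU_j^\top$. Then

$$(1-\delta/\sqrt r)^2\hat S\preceq I+E\preceq\hat S.$$

The $U_j$ are independent of the $T_j$. So (8) gives $\|E\|\lesssim\sqrt{d/(K\delta)}+\delta/\sqrt d$. Hence $\|E\|=o(1)$ and

$$\|E\|_F^2\lesssim\frac{d^2}{K\delta}+\delta^2\lesssim\sqrt d\,\delta.$$

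Since $\Pr(|U|\le s\sqrt{r+2})=s^r$, w.o.p. every $j$ satisfies $r-|U_j|^2\lesssim1$. Thus $-\operatorname{tr}E\lesssim\sqrt d\,\delta$. Also $|Y_j|^2\le r+2$. Lemma 4, applied in dimension $r$, now gives

$$|\operatorname{tr}(M_i-I)|+\|M_i-I\|_F\lesssim\sqrt d\,\delta.$$

*Step 2: distant points lie well inside the auxiliary ellipsoid.* The vector $U_i$ is independent of $M_i$. Apply (6) to $M_i-I$, and use $|U_i|^2\le r+2$. For some $\Gamma'\lesssim\sqrt d\,\delta$, w.o.p. $U_i^\top M_iU_i\le r+\Gamma'$ for all $i$. Therefore

$$Y_i^\top M_iY_i\le(1-T_i/\sqrt r)(r+\Gamma')\le r-\sqrt r\,T_i+\Gamma'.$$

If $Y_i^\top M_iY_i\le r$, then $M=M_i$ by Kiefer–Wolfowitz. In all cases $Y_i^\top MY_i\le r$. It follows that

$$r-Y_i^\top MY_i\ge(\sqrt r\,T_i-\Gamma')_+.\tag{19}$$

*Step 3: the true optimum nearly solves the auxiliary problem.* Let $S(w)$ be the moment matrix of $(1,T,Y)$ under $w$, and let $w$ be locally G-optimal. Fischer's inequality gives

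$$\det S(w)\le\operatorname{Var}_w(T)\det S_Y(w)\le\det S_Y(w).$$

The population moment matrix of $(1,T,Y)$ is block diagonal, with eigenvalues bounded below by an absolute constant. By (8) and affine invariance, the uniform weights have moment matrix $\succeq cI$, w.o.p.

Let $w'$ mix $w^0$ and the uniform weights in proportions $1-1/d$ and $1/d$. Then $S(w')\succeq(c/d)I$, and $\det S_Y(w')\ge(1-1/d)^r\det M^{-1}\ge e^{-1}\det M^{-1}$. The $2\times2$ Schur complement of the $Y$-block in $S(w')$ is $\succeq(c/d)I$. Hence

$$\det S_Y(w)\ge\det S(w)\ge\det S(w')\ge(c/d)^2e^{-1}\det M^{-1}.$$

Since $\Psi\ge0$, we conclude that

$$\sum_iw_i(r-Y_i^\top MY_i)=r-\operatorname{tr}MS_Y(w)\le-\log\det(MS_Y(w))\le C\log d.\tag{20}$$

*Step 4: the second moment.* Put $a=\Gamma'/\sqrt r\lesssim\delta$. By (19) and (20), $\sum_iw_i(T_i-a)_+\lesssim d^{-1/2}$. For $T\in[0,1]$, we have $T^2\le2a^2+2(T-a)_+$. Thus $\sum_iw_iT_i^2\lesssim\delta^2+d^{-1/2}\lesssim\delta^2$. ∎

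*Proof of Theorem 2.* The map in (3) is linear and invertible, so it preserves local optimality. By Proposition 1, w.o.p. every prompt satisfies

$$\operatorname{tr}\Sigma_x\le\sum_iw_iT_i^2+\frac{d+1}{d^2}\lesssim d^{1-\beta}.$$

So every marginal $\mu$ has a coordinate $j$ with

$$(V_\mu)_{jj}\lesssim d^{-\beta}.\tag{21}$$

W.o.p., every pool contains a point with $T\le1/4$ and a point with $T\ge3/4$. At prompt $j$, their $j$th coordinates differ by at least $1/4$. One of their centered features $y$ therefore has $|y_j|\ge1/8$. By Cauchy–Schwarz,

$$y^\top V_\mu^{-1}y\ge y_j^2/(V_\mu)_{jj}\gtrsim d^\beta.$$

For the uniform samplers, note that $T$ and $Y$ are uncorrelated. Hence $\operatorname{Cov}(P_x)\succeq\frac14\operatorname{Var}(T)\,e_xe_x^\top$. By (8), uniform prompt weights give, w.o.p.,

$$V_\mu\succeq(c/d)I.\tag{22}$$

Centered features have norm at most $2$, so $Q_{\rm unif}\le4d/c$. ∎

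## F Bradley–Terry bounds

*Proof of Corollary 9.* The feature difference $Z$ of an independently sampled pair satisfies $\mathbb EZZ^\top=2V_\mu$.

(a) We follow the two-point argument of Anonymous (2027, Proposition 21). Take $j$ and $y$ from the proof of Theorem 2, and compare $\theta_0=0$ with $\theta_1=16\varepsilon e_j$. Both parameters have norm at most $R$, and their scores at $y$ differ by at least $2\varepsilon$.

We have $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\sigma(t)))=\log\cosh(t/2)\le t^2/8$. So the divergence between the two $n$-sample laws is at most $64n\varepsilon^2(V_\mu)_{jj}$. By (21) and the bound on $n$, this is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$.

Threshold the estimated score at the midpoint of the two true scores. The two error probabilities sum to at least $3/4$, and each error costs at least $\varepsilon^2$. One of the two risks is therefore at least $3\varepsilon^2/8$.

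(b) Features have norm at most one, so $|\theta^\top Z|\le2R$. By (22), the Fisher information of one comparison satisfies

$$\mathcal I(\theta)=\mathbb E\big[\sigma'(\theta^\top Z)ZZ^\top\big]\succeq2\sigma'(2R)(c/d)I.$$

With the pools fixed, this is a logistic regression with finitely many covariate values and nonsingular information. Its maximum-likelihood estimator is asymptotically normal with covariance $\mathcal I(\theta)^{-1}/n$. Since $|y_{x,a}|\le2$, each target has asymptotic variance at most $2d/(c\,\sigma'(2R)\,n)$. ∎
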